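# The cost of containing an epidemic in a reaction-diffusion SIR model with a Caputo time-derivative and a $p$-Laplacian operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the order of the optimal cost of vaccination in a supercritical SIR model without births or deaths, with a Caputo derivative of order $\alpha\in(0,1]$ and $p$-Laplacian diffusion, $p\ge2$. The habitat is a box, bounded or not, of dimension $n<2p$, and the outbreak starts near finitely many foci in a uniformly susceptible population. The infimum of the quadratic cost over $[0,T]$, $T\ge2$, is comparable to $\int_1^Tt^{-2\alpha}|K_{\ell(t)}|\,dt$, uniformly in the habitat, the foci and the horizon. Here $K_r$ is the $r$-neighbourhood of the foci, $\ell(t)=t^{\alpha/p}$ if $p>2$, and $\ell(t)=t$ if $p=2$. In the plane, the optimal cost therefore stays bounded if and only if $2\alpha(p-1)>p$. For $p>2$, an explicit program of optimal order confines the infection to a fixed region forever. On $\mathbb R^n$, with $\alpha<1$ and $p>\max\{2,n\}$, we also find the exact asymptotics of the least total number of infections and vaccine doses.

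## 1. Introduction

Fractional time derivatives are a standard way of putting memory into an evolution equation. The Caputo derivative suits population models because it takes ordinary initial data. At large times, it replaces exponential relaxation by algebraic relaxation [17].

In the well-mixed SIR model of Kermack and McKendrick [13], an epidemic is stopped by immunizing a fraction $1-1/\mathcal R_0$ of the population. Mobility changes the problem. Infected people can leave the immunized region, and susceptible people flow back into it. Memory also draws the susceptible density back to its initial value. A local campaign must therefore be maintained, and it is not clear that its total cost is finite.

Uncontrolled fronts have been studied for degenerate diffusion [9] and for the Caputo derivative [11]. Regional control of epidemics is treated in [1, 5], and temporary buffer zones are observed numerically in [2]. Blocking an invasion is the subject of Bressan's fire confinement problem [6] and of the control of scalar fronts in [7]. Optimal vaccination with $p$-Laplacian diffusion was introduced in [16].

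Zinihi, Sidi Ammi and Torres [18] combined this diffusion with a Caputo derivative and studied optimality conditions for a fixed habitat and horizon. They also raised two questions, which they explored by simulation:

- (i) How do the exponent $p$ and the order $\alpha$ interact?
- (ii) Does vaccination contain the infection?

We answer both for their model without births or deaths. We assume that $\mathcal R_0>1$, that the habitat is a box of dimension $n<2p$, and that the outbreak starts near a finite set $K$ in a uniformly susceptible population. Section 3 gives the precise hypotheses.

**Containment** (Theorem 5.3). If $p>2$, an explicit program with bounded vaccination rate keeps the infected density equal to zero outside a fixed neighbourhood of $K$, for all time. If $p=2$, the infection eventually reaches every part of the habitat under every control.

**The optimal cost** (Theorem 6.2). The infimum $V_T$ of the functional of [18] satisfies
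$$V_T\asymp\int_1^Tt^{-2\alpha}|K_{\ell(t)}|\,dt,\qquad \ell(t)=\begin{cases}t^{\alpha/p},&p>2,\\ t,&p=2,\end{cases}\tag{1.1}$$
with constants independent of the habitat, of $K$ and of $T\ge2$. In the plane, $V_T$ is bounded exactly when $2\alpha(p-1)>p$. The law is discontinuous at $p=2$, where $V_T\asymp T^{3-2\alpha}$.

**The number of doses** (Theorem 7.4). On $\mathbb R^n$, for $\alpha<1$ and $p>\max\{2,n\}$, the least total number of infections and doses up to time $T$ is asymptotic to
$$c(\alpha,p,n)\,\lambda_1^{n/p}\,(1-1/\mathcal R_0)^{1+n(p-2)/p}\;T^{1-\alpha+\alpha n/p},$$
where $\lambda_1$ is the diffusion coefficient of the susceptibles.

We know of no earlier estimate like (1.1), even for the classical model $\alpha=1$, $p=2$. The lower bounds hold for all controls, although the SIR system does not preserve order. Their common starting point is that the infection never vanishes at a place it has seeded, so low prevalence there forces herd immunity on average. We then estimate the effort needed to hold that immunity against diffusion and memory.

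Several tools are classical: localization by absorption in degenerate diffusion [12], convexity inequalities for fractional derivatives [3, 4, 17], Hardy's inequality for fractional integrals, and logarithmic test functions in the manner of Picone and Moser. No theorem of [18] is used.

Section 2 collects these preliminaries and Section 3 describes the model. Section 4 proves well-posedness and two estimates valid for all controls. The containing program is constructed in Section 5, and Section 6 shows that its cost has the optimal order. Section 7 counts infections and doses, and Section 8 concludes.

## 2. Notations and preliminaries

Let $\alpha\in(0,1]$, $p\ge2$ and $n<2p$. The habitat $\Omega\subset\mathbb R^n$ is a product of open intervals, possibly unbounded, each of length at least $2$. Put $Q_T=\Omega\times(0,T)$ and $\mathcal H=L^2(\Omega)$, with norm $\|\cdot\|$ and product $(\cdot,\cdot)$. The average over a set $E$ is $\langle\cdot\rangle_E$, and $g_\alpha(t)=t^{\alpha-1}/\Gamma(\alpha)$. Inequalities between functions hold almost everywhere.

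**Definition 2.1.** If $v=v_0+g_\alpha*f$ with $v_0\in\mathcal H$ and $f\in L^2(0,T;\mathcal H)$, we write $v\in\mathcal X$, $v(0)=v_0$ and $\partial^\alpha v=f$. We set $v(t)=v_0$ for $t<0$.

The class $\mathcal X$ contains all absolutely continuous $v$ with $\|v'(t)\|\le Ct^{\alpha-1}$. For $\alpha<1$, let $\nu(ds)=\alpha s^{-1-\alpha}ds/\Gamma(1-\alpha)$, and let $\nu_\epsilon$ be its restriction to $(\epsilon,\infty)$. For $\alpha=1$, let $\nu_\epsilon$ be the mass $1/\epsilon$ at $s=\epsilon$. Marchaud's formula [14, §§6, 13] states that
$$\partial^\alpha v(t)=\lim_{\epsilon\to0}\int\big(v(t)-v(t-s)\big)\,\nu_\epsilon(ds)\quad\text{in }L^2(0,T;\mathcal H).\tag{2.1}$$
It holds for $\mathcal H$-valued functions because the integral is the convolution of $\partial^\alpha v$ with a scalar approximate identity.

**Lemma 2.2.** If $z\in\mathcal X$, $z(0)\le0$ and $\omega\ge0$, then
$$\int_0^Te^{-\omega t}(\partial^\alpha z,z_+)\,dt\ge\frac{\omega^\alpha}2\int_0^Te^{-\omega t}\|z_+\|^2dt.$$

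*Proof.* Let $Y=\|z_+\|^2$, which vanishes for $t<0$. Convexity gives $(z(t)-z(t-s),z_+(t))\ge\frac12(Y(t)-Y(t-s))$. Also $\int_0^Te^{-\omega t}Y(t-s)\,dt\le e^{-\omega s}\int_0^Te^{-\omega t}Y\,dt$. Now use (2.1) and $\int(1-e^{-\omega s})\nu_\epsilon(ds)\to\omega^\alpha$. ∎

The proof also applies to $z=v-a(t)$, where $v\in\mathcal X$, $\inf a>0$ and $\partial^\alpha a$ is bounded, since then $z_+\in L^1(Q_T)$.

Let $\mathcal W=\{v\in\mathcal H:\nabla v\in L^p\}$ and $\varphi(v)=\frac1p\int_\Omega|\nabla v|^p$. The Neumann $p$-Laplacian is $\Delta_p=-\partial\varphi$, that is,
$$(-\Delta_pv,\chi)=\int_\Omega|\nabla v|^{p-2}\nabla v\cdot\nabla\chi\qquad(\chi\in\mathcal W).\tag{2.2}$$

**Lemma 2.3** (see [3] for $\alpha<1$ and [8] for $\alpha=1$). Let $\lambda>0$, $v_0\in\mathcal W$ and $f\in L^2(Q_T)$. There is a unique $v\in\mathcal X$ with $v(0)=v_0$, $\Delta_pv\in L^2(Q_T)$ and $\partial^\alpha v-\lambda\Delta_pv=f$.

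Sub- and supersolutions are functions in $\mathcal X$, with values in $\mathcal W$, that satisfy the corresponding inequality in the weak form (2.2) for all $\chi\ge0$.

**Lemma 2.4.** Let $v$ be a subsolution and $w$ a supersolution of $\partial^\alpha v-\lambda\Delta_pv=b(x,t)v+f$, with $b$ bounded. If $v(0)\le w(0)$, then $v\le w$.

*Proof.* Test the difference with $e^{-\omega t}(v-w)_+$. The diffusion term is nonnegative by monotonicity. Apply Lemma 2.2 with $\omega^\alpha>2\|b\|_\infty$. ∎

We use standard facts on the Mittag-Leffler function [10]. The solution of $\partial^\alpha a=ba$, $a(0)=1$, is $E_\alpha(bt^\alpha)$, and it lies between $ce^{-Ct}$ and $Ce^{Ct}$. For $b>0$, the function $E(t)=E_\alpha(-bt^\alpha)$ is decreasing and $E(t)\le C(1+t)^{-\alpha}$. If $\alpha<1$, then also $E(t)\ge c(1+t)^{-\alpha}$.

**Lemma 2.5.** If $b>0$, $a(0)\ge0$ and $\partial^\alpha a+ba=f$ with $0\le f\le Ce^{-t}$, then $0\le a\le C'(1+t)^{-\alpha}$.

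*Proof.* We have $a(t)=a(0)E(t)+b^{-1}\int_0^t|E'(s)|f(t-s)\,ds$. Splitting at $s=t/2$ bounds the integral by $Ce^{-t/2}+CE(t/2)$. ∎

We finish with the geometry of the habitat. For $y\in\Omega$ and a finite set $K\subset\Omega$, put
$$\Omega_r(y)=\Omega\cap B_r(y),\qquad K_r=\{x\in\Omega:\operatorname{dist}(x,K)<r\}.$$
Then $|\Omega_{1/2}(y)|\ge c(n)$ and, for $s\ge1$,
$$|\Omega_{sr}(y)|\le s^n|\Omega_r(y)|,\qquad|K_{sr}|\le(s+2)^n|K_r|.\tag{2.3}$$
The first inequality follows from convexity. For the second, apply the first at the points of a maximal $2r$-separated subset of $K$.

Convexity also shows that a nonincreasing function of $|x-y|$ has nonpositive outer normal derivative on $\partial\Omega$. Such a function is thus a subsolution as soon as it satisfies the differential inequality pointwise.

Extend $\operatorname{dist}(\cdot,K)$ to $\mathbb R^n$ by even reflections in the faces of $\Omega$, and convolve it with a radial mollifier supported in $B_1$. The resulting smooth function $d\ge0$ satisfies
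$$|d-\operatorname{dist}(\cdot,K)|\le1,\quad|\nabla d|\le1,\quad|\nabla^2d|\le C(n)\ \text{ in }\Omega,\qquad\nabla d\cdot\vec n=0\ \text{ on }\partial\Omega.\tag{2.4}$$

**Lemma 2.6** (see [15]). If $v\in\mathcal W$, $\Delta_pv\in\mathcal H$, $y\in\Omega$ and $L>0$, then, with $C=C(n,p)$,
$$\sup_{\Omega_L(y)}|v|\le C\langle|v|^p\rangle_{\Omega_{2L}(y)}^{1/p}+C\Big(L^{2p}\langle|\Delta_pv|^2\rangle_{\Omega_{2L}(y)}\Big)^{1/(2p-2)}.$$

*Proof.* On $\mathbb R^n$ this is Serrin's local bound, which applies because $2>n/p$. In general, extend $v$ and $\Delta_pv$ by even reflections. Folding $\mathbb R^n$ onto $\overline\Omega$ maps $B_{2L}(y)$ into itself, with multiplicity at most $C|B_{2L}|/|\Omega_{2L}(y)|$. So averages over $B_{2L}(y)$ are at most $C$ times those over $\Omega_{2L}(y)$. ∎

## 3. Mathematical model

Let $S$, $I$ and $R$ be the susceptible, infected and removed densities, and let $u$ be the vaccination rate. With zero birth and mortality rates, the model of [18] is
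$$\begin{cases}\partial^\alpha S=\lambda_1\Delta_pS-\mu SI-uS,\\ \partial^\alpha I=\lambda_2\Delta_pI+\mu SI-\kappa I,\\ \partial^\alpha R=\lambda_3\Delta_pR+\kappa I+uS,\end{cases}\qquad\text{in }Q_T,\tag{3.1}$$
with no-flux boundary conditions. The diffusion coefficients $\lambda_i$, the contact rate $\mu$ and the removal rate $\kappa$ are positive.

We take $S(0)\equiv1$, which fixes the unit of density, and $R(0)=0$. We assume $\mathcal R_0=\mu/\kappa>1$ and denote the herd immunity level by
$$h_*=1-\kappa/\mu.$$
The foci form a finite nonempty set $K$, with $B_1(z)\subset\Omega$ for each $z\in K$. The datum $I(0)=I_0$ is Lipschitz and, for some $m\ge1$,
$$m^{-1}\mathbf 1_{K_1}\le I_0\le m\mathbf 1_{K_2}.$$

The first equation in (3.1) is understood as an equation for the deficit $D=1-S\in\mathcal X$:
$$\partial^\alpha D-\lambda_1\Delta_pD=(\mu I+u)(1-D),\qquad D(0)=0.\tag{3.2}$$

The admissible controls are $U_{ad}=\{u\in L^2(Q_T):0\le u\le1\}$. The objective functional and its value are
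$$\mathcal J_T(u)=\|I(T)\|^2+\|I\|^2_{L^2(Q_T)}+\eta\|u\|^2_{L^2(Q_T)},\qquad V_T=\inf_{U_{ad}}\mathcal J_T,$$
where $\eta>0$. The terminal term is read as the essential upper limit of $\|I(t)\|^2$ as $t\uparrow T$.

In Sections 4–6, constants depend only on $n,\alpha,p,\lambda_1,\lambda_2,\mu,\kappa,\eta,m$, unless otherwise stated. They do not depend on $\Omega$, $K$, $T$ or $u$.

## 4. Existence, uniqueness and first estimates

**Theorem 4.1.** For each $u\in U_{ad}$, problem (3.1) has a unique solution with $D,I,R\in\mathcal X$, $0\le S\le1$, and $I$ nonnegative and bounded.

*Proof.* Fix $M\ge mE_\alpha(\mu T^\alpha)$. In the reaction terms, replace $D$ and $I$ by their projections on $[0,1]$ and $[0,M]$. The reaction becomes a Lipschitz map of $L^2(Q_T)^2$, also for the norms with weight $e^{-\omega t}$. By Lemma 2.2, the map $f\mapsto v$ of Lemma 2.3 has Lipschitz constant at most $2\omega^{-\alpha}$ in these norms. For large $\omega$, the contraction principle gives a unique solution of the truncated system.

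Testing with $(-D)_+$, $(D-1)_+$ and $(-I)_+$ gives $0\le D\le1$ and $I\ge0$. Testing with $(I-mE_\alpha(\mu t^\alpha))_+$ gives $I\le M$. The truncations are therefore inactive, and uniqueness follows because $M$ can be arbitrarily large. Lemma 2.3 then determines $R$. ∎

By uniqueness, the solutions for different horizons agree as long as their controls do. The next estimate bounds the deficit by the cost.

**Lemma 4.2.** For every $u\in U_{ad}$,
$$\int_0^T\big(t^{-2\alpha}\|D\|^2+\|\Delta_pD\|^2\big)\,dt\le C\mathcal J_T(u).$$

*Proof.* By convexity,
$$(D(t)-D(t-s),-\Delta_pD(t))\ge\varphi(D(t))-\varphi(D(t-s)).$$
The right side has nonnegative integral over $(0,T)$, because $\varphi(D)\ge0$ is integrable and vanishes for $t<0$. Hence $\int_0^T(\partial^\alpha D,-\Delta_pD)\,dt\ge0$ by (2.1). Squaring (3.2) gives
$$\int_0^T\big(\|\partial^\alpha D\|^2+\lambda_1^2\|\Delta_pD\|^2\big)\,dt\le\int_0^T\|\mu I+u\|^2dt\le C\mathcal J_T(u).$$
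Moreover,
$$t^{-\alpha}\|D(t)\|\le\int_0^1g_\alpha(1-s)\|\partial^\alpha D(st)\|\,ds.$$
Take the norm in $L^2(0,T)$ and use Minkowski's inequality, noting that $\int_0^1g_\alpha(1-s)s^{-1/2}ds<\infty$. ∎

No control removes the infection completely.

**Lemma 4.3.** For every $u\in U_{ad}$, we have $I(t)\ge m^{-1}E_\alpha(-Ct^\alpha)$ on $K_{1/2}$. If $p=2$, then also $I(t)\ge ce^{-Ct}$ on $K_{1/2+2t}$.

*Proof.* The function $I$ is a supersolution of
$$\partial^\alpha w=\lambda_2\Delta_pw-\kappa w.\tag{4.1}$$
Choose a nondecreasing $P\in C^2(\mathbb R)$ with $P(y)=y_+^3$ for $y\le1/4$ and $P(y)=1$ for $y\ge1/2$. For $z\in K$ and $\upsilon\in\{0,2\}$, put
$$y=1+\upsilon t-|x-z|,\qquad\zeta=P(y).$$
Then $m^{-1}\zeta(0)\le I_0$ and $|\Delta_p\zeta|\le C$. Where $0<y\le1/(4n)$,
$$\Delta_p\zeta=(P')^{p-2}\Big((p-1)P''-\frac{n-1}{|x-z|}P'\Big)\ge5y(P')^{p-2}.\tag{4.2}$$
Thus $\Delta_p\zeta\ge-C\zeta$ everywhere. For $\upsilon=0$ and large $b$, the function $m^{-1}E_\alpha(-bt^\alpha)\zeta$ is a subsolution of (4.1). This proves the first claim.

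Now let $p=2$ and $\upsilon=2$. Since
$$0\le\zeta(t)-\zeta(t-s)\le C\min\{y_+,1\}^2\min\{s,1\},$$
we have $\partial^\alpha\zeta\le C\min\{y_+,1\}^2$. By (4.2), there is $y_1>0$ such that
$$\partial^\alpha\zeta-\lambda_2\Delta\zeta+\kappa\zeta\le C\mathbf 1_{\{y\ge y_1\}}.\tag{4.3}$$
Put $\gamma(t)=t_++t_+^\alpha$ and $a=e^{-b\gamma}$. We claim that, with $c$ independent of $b$,
$$\partial^\alpha(a\zeta)\le a\big(\partial^\alpha\zeta-cb\mathbf 1_{\{y\ge y_1\}}\big).\tag{4.4}$$
For $\alpha=1$ this follows from the product rule. For $\alpha<1$, the inequality $e^x-1\ge x$ gives
$$\partial^\alpha(a\zeta)\le a(t)\Big(\partial^\alpha\zeta-b\int\big(\gamma(t)-\gamma(t-s)\big)\zeta(t-s)\,\nu(ds)\Big).$$
The integrand is nonnegative. If $y\ge y_1$ and $s\le s_0:=y_1/4$, then $\zeta(t-s)\ge P(y_1/2)$. Furthermore,
$$\int_0^{s_0}\big(\gamma(t)-\gamma(t-s)\big)\nu(ds)\ge\begin{cases}\int_0^{s_0/2}s\,\nu(ds),&t\ge s_0/2,\\ t^\alpha\nu((t,2t)),&t<s_0/2.\end{cases}$$
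Both lower bounds are positive constants, so (4.4) holds.

By (4.3) and (4.4), $m^{-1}a\zeta$ is a subsolution of (4.1) for large $b$. The second claim follows. ∎

## 5. Existence of a containing vaccination program

We first maintain herd immunity on an expanding region. The function $\ell$ is the one in (1.1).

**Lemma 5.1.** There are $A,\tau\ge1$, with $A\tau^{-\alpha}\le1$, such that the following holds for all $\rho\ge1$. Put
$$r(t)=\rho\,\ell(\tau+t),\qquad u_\rho(x,t)=A(\tau+t)^{-\alpha}\mathbf 1_{K_{2r(t)}}(x).\tag{5.1}$$
If $u\in U_{ad}$ and $u\ge u_\rho$, then $\mu S(t)\le\kappa/2$ on $K_{r(t)}$ for $\tau<t<T$.

*Proof.* Let $F$ be smooth and nonincreasing, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For $z\in K$, set
$$w=\Big(1-\frac\kappa{2\mu}\Big)\min\{t/\tau,1\}\,F\Big(\frac{|x-z|}{r(t)}\Big).$$
The constants below do not depend on $\tau\ge1$ or $\rho\ge1$. Since $r'/r\le1/(\tau+t)$, we have $0\le\partial_tw\le C/(\tau+t)$. Hence
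$$w(t)-w(t-s)\le\min\{1,Cs/(\tau+t)\},\qquad\text{and so}\qquad\partial^\alpha w\le C(\tau+t)^{-\alpha}.$$
Also $|\Delta_pw|\le Cr^{-p}\le C(\tau+t)^{-\alpha}$. Both derivatives vanish outside $B_{2r(t)}(z)$, so
$$\partial^\alpha w-\lambda_1\Delta_pw\le C_0(\tau+t)^{-\alpha}\mathbf 1_{K_{2r(t)}}.$$
Choose $A=\max\{1,2\mu C_0/\kappa\}$ and $\tau=A^{1/\alpha}$. Since $1-w\ge\kappa/(2\mu)$, the right side is at most $(\mu I+u)(1-w)$. Lemma 2.4, applied to (3.2), gives $D\ge w$. ∎

With degenerate diffusion, the infection cannot cross a sufficiently wide immune zone.

**Lemma 5.2.** Let $p>2$ and $\delta>0$. There are $\rho\ge1$ and $C$, depending also on $\delta$, with the following property. If $\mu S-\kappa\le-2\delta$ on $K_\rho\times(\tau,T)$, then
$$I(x,t)\le C(1+t)^{-\alpha}\mathbf 1_{K_\rho}(x)\quad\text{in }Q_T.$$

*Proof.* Let $a$ solve
$$\partial^\alpha a+\delta a=(\mu+2\delta)\mathbf 1_{\{t<\tau\}}a,\qquad a(0)=m.$$
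On $[0,\tau]$ we have $a=mE_\alpha((\mu+\delta)t^\alpha)$. Lemma 2.5 therefore gives $0\le a\le C(1+t)^{-\alpha}$.

Let $q=\max\{3,p/(p-2)\}$, $\sigma\ge3$ and $Z=(2-d/\sigma)_+^q$. By (2.4), $Z\ge1$ on $K_2$, $Z=0$ outside $K_{2\sigma+1}$, and $Z$ has zero normal derivative. Since $q(p-2)\ge p$,
$$|\Delta_pZ|\le C|\nabla Z|^{p-2}|\nabla^2Z|\le C\sigma^{1-p}(2-d/\sigma)_+^{q(p-1)-p}\le C_1\sigma^{1-p}Z.$$
Choose $\sigma$ with $C_1\lambda_2\|a\|_\infty^{p-2}\sigma^{1-p}\le\delta$, and put $\rho=2\sigma+1$. Then
$$\partial^\alpha(aZ)-\lambda_2\Delta_p(aZ)\ge\big((\mu+2\delta)\mathbf 1_{\{t<\tau\}}-2\delta\big)aZ\ge(\mu S-\kappa)aZ.$$
Lemma 2.4 gives $I\le aZ$. ∎

Write
$$\Phi(T)=\int_1^Tt^{-2\alpha}|K_{\ell(t)}|\,dt.$$

**Theorem 5.3.** Under the hypotheses of Sections 2 and 3, there is a constant $\rho$ such that the program $u_\rho$, which does not depend on $T$, satisfies
$$\|I(t)\|^2\le C(1+t)^{-2\alpha}|K_1|,\qquad\mathcal J_T(u_\rho)\le C\Phi(T)\quad(T\ge2).$$
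If $p>2$, then moreover $I\le C(1+t)^{-\alpha}\mathbf 1_{K_\rho}$ for all times.

*Proof.* If $p>2$, take $\rho$ from Lemma 5.2 with $\delta=\kappa/4$. Since $r(t)\ge\rho$, Lemma 5.1 supplies the hypothesis of that lemma. Both bounds on $I$ follow, using (2.3).

If $p=2$, then $me^{3-d}E_\alpha(Ct^\alpha)$ is a supersolution of the equation for $I$, by (2.4). So $I\le Ce^{C_1t-d}$ for every control. Take $\rho=2C_1+2$. Outside $K_{r(t)}$ we have $d\ge\rho t$, and hence $I\le Ce^{-t-d/2}$. The same bound holds everywhere for $t<\tau$. On the remaining set, Lemma 5.1 applies. Thus
$$\partial^\alpha I-\lambda_2\Delta I+\tfrac\kappa2I\le C_2e^{-t-d/2}\quad\text{in }Q_T.$$
Choose $\epsilon\le1/2$ with $\lambda_2\Delta e^{-\epsilon d}\le\frac\kappa4e^{-\epsilon d}$. Let $\partial^\alpha a+\frac\kappa4a=C_2e^{-t}$ with $a(0)=me^3$. Lemmas 2.4 and 2.5 give
$$I\le ae^{-\epsilon d}\le C(1+t)^{-\alpha}e^{-\epsilon d}.$$
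Finally, $\int_\Omega e^{-2\epsilon d}\le C|K_1|$ by (2.3).

In both cases $\|u_\rho(t)\|^2=A^2(\tau+t)^{-2\alpha}|K_{2r(t)}|$. Integrating in time and using (2.3) gives the bound on $\mathcal J_T$. ∎

## 6. The necessary cost of vaccination

We now show that low prevalence forces herd immunity. For $y\in\Omega$ and $r\ge1/2$, let $B=\Omega_r(y)$, and let $\psi$ be the multiple of $(r-|x-y|)_+$ with $\int_\Omega\psi^p=1$. By (2.3),
$$\psi^p\le C/|B|,\qquad|\nabla\psi|^p\le Cr^{-p}/|B|.\tag{6.1}$$
Put $\bar I=\min\{I,1\}$.

**Lemma 6.1.** For each $\delta>0$ there are $r\ge1/2$, $M\ge1$ and $\varepsilon>0$, with $r=1/2$ if $p>2$, such that the following holds for all $y\in\Omega$ and $M\le t_0<t_1\le T$. Suppose that

- (a) $I$ has a positive lower bound on $B\times(t_0,t_1)$;
- (b) $I\ge e^{-\varepsilon(t_1-t_0)}$ on $B\times(t_0-M,t_0)$;
- (c) $\int_{t_0}^{t_1}\int_B\bar I^2\le\varepsilon(t_1-t_0)$.

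Then
$$\frac1{t_1-t_0}\int_{t_0}^{t_1}\!\!\int_\Omega D\psi^p\ge h_*-\delta.$$

*Proof.* Let $\Psi(s)=\log s-s+1$ for $0<s\le1$, and $\Psi(s)=0$ for $s\ge1$. This function is concave and nonpositive, and $\Psi'(s)=(1/s-1)_+$. By (a), we may test the equation for $I$ with $\chi=\Psi'(I)\psi^p$ on $(t_0,t_1)$.

*The time derivative.* Put $G(t)=\int\Psi(I(t))\psi^p\le0$. For $s\le M$, concavity gives $(I(t)-I(t-s),\chi(t))\le G(t)-G(t-s)$. By (b),
$$\int_{t_0}^{t_1}\big(G(t)-G(t-s)\big)\,dt=\int_{t_1-s}^{t_1}G-\int_{t_0-s}^{t_0}G\le s\varepsilon(t_1-t_0).$$
For $s>M$ we use instead $(I(t)-I(t-s),\chi(t))\le\int I\Psi'(I)\psi^p\le1$. Formula (2.1) then yields
$$\frac1{t_1-t_0}\int_{t_0}^{t_1}(\partial^\alpha I,\chi)\,dt\le C\big(\varepsilon M^{1-\alpha}+M^{-\alpha}\big).$$

*The diffusion.* By (2.2) and Young's inequality,
$$(\Delta_pI,\chi)\ge\int_{B\cap\{I<1\}}I^{-2}\Big((\psi|\nabla I|)^p-p(\psi|\nabla I|)^{p-1}I|\nabla\psi|\Big)\ge-C\int_B\bar I^{p-2}|\nabla\psi|^p.$$

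*The reaction.* Since $I\Psi'(I)=1-\bar I$,
$$(\mu S-\kappa)I\Psi'(I)\ge\mu(h_*-D)-\mu\bar I.$$

Combine these estimates with (6.1). Taking averages over $B\times(t_0,t_1)$, we obtain
$$h_*-\frac1{t_1-t_0}\int_{t_0}^{t_1}\!\!\int_\Omega D\psi^p\le C\Big(\varepsilon M^{1-\alpha}+M^{-\alpha}+\langle\bar I\rangle+r^{-p}\langle\bar I^{p-2}\rangle\Big).$$
By (c), $\langle\bar I^2\rangle\le C\varepsilon$. So $\langle\bar I\rangle\to0$ as $\varepsilon\to0$, and the same is true of $\langle\bar I^{p-2}\rangle$ if $p>2$. First choose $M$ large and, if $p=2$, also $r$ large. Then choose $\varepsilon$ small. ∎

**Theorem 6.2.** Let $\alpha\in(0,1]$, $p\ge2$, $n<2p$ and $\mu>\kappa$, with $\Omega$ and the data as in Sections 2 and 3. There are $c,C>0$, independent of $\Omega$, $K$ and $T$, such that
$$c\,\Phi(T)\le V_T\le C\,\Phi(T)\qquad\text{for all }T\ge2.$$

*Proof.* Theorem 5.3 gives the upper bound. For the lower bound, fix $u\in U_{ad}$ and set
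$$\mathcal E=I^2+t^{-2\alpha}D^2+|\Delta_pD|^2.$$
By Lemma 4.2, it suffices to prove $\iint_{Q_T}\mathcal E\ge c\,\Phi(T)$.

Take $r,M,\varepsilon$ from Lemma 6.1 with $\delta=h_*/2$. Fix $t_*\ge r+2M$ with $t_*^{\alpha/p}\ge r$. For $t_0\ge t_*$, put
$$L=t_0^{\alpha/p},\qquad\Sigma=\begin{cases}K,&p>2,\\K_{t_0},&p=2.\end{cases}$$
If $y\in\Sigma$, Lemma 4.3 gives $I(t)\ge ce^{-Ct}$ on $\Omega_r(y)$ for $t\ge t_0-M$. Hence there is a constant $\Theta\ge2$ such that (a) and (b) hold with $t_1=\Theta t_0$, whenever $t_1\le T$.

Let $\{y_j\}$ be a maximal $4L$-separated subset of $\Sigma$. The sets $O_j=\Omega_{2L}(y_j)$ are disjoint, and the balls $B_{5L}(y_j)$ cover $K_{\ell(t_0)}$. By (2.3),
$$|K_{\ell(t_0)}|\le C\sum_j|O_j|.\tag{6.2}$$
We claim that, for each $j$,
$$\int_{t_0}^{t_1}\!\!\int_{O_j}\mathcal E\ge c\,t_0^{1-2\alpha}|O_j|.\tag{6.3}$$

If (c) fails at $y_j$, the left side is at least $\varepsilon t_0$. This gives (6.3), because $|O_j|\le Ct_0^{\alpha n/p}\le Ct_0^{2\alpha}$.

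If (c) holds, the time average of $\int D\psi^p$ is at least $h_*/2$. Since $D\le1$, we then have $\sup_{\Omega_L(y_j)}D(t)\ge h_*/4$ on a set of times of measure at least $h_*(t_1-t_0)/4$. At almost every such time, Lemma 2.6 and $D^p\le D^2$ imply
$$\langle D^2\rangle_{O_j}+L^{2p}\langle|\Delta_pD|^2\rangle_{O_j}\ge c.$$
As $L^{2p}=t_0^{2\alpha}$, we again obtain (6.3).

Sum (6.3) over $j$. By (6.2) and (2.3),
$$\int_{t_0}^{\Theta t_0}\!\!\int_\Omega\mathcal E\ge c\,t_0^{1-2\alpha}|K_{\ell(t_0)}|\ge c\int_{t_0}^{\Theta^2t_0}t^{-2\alpha}|K_{\ell(t)}|\,dt.$$
Now sum over all $t_0=\Theta^it_*$, $i\ge0$, with $\Theta t_0\le T$. For $T\ge\Theta t_*$ this gives
$$\iint_{Q_T}\mathcal E\ge c\big(\Phi(T)-\Phi(t_*)\big).$$
For every $T\ge2$, Lemma 4.3 and (2.3) also give
$$\iint_{Q_T}\mathcal E\ge\int_0^1\|I\|^2dt\ge c|K_{1/2}|\ge c\,\Phi(\Theta t_*).$$
The last two inequalities prove the theorem. ∎

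**Corollary 6.3.** Let $\Omega=\mathbb R^2$ and $K=\{0\}$. For $T\ge2$,
$$V_T\asymp\begin{cases}1,&p>2,\ \ 2\alpha(p-1)>p,\\ \log T,&p>2,\ \ 2\alpha(p-1)=p,\\ T^{1-2\alpha(p-1)/p},&p>2,\ \ 2\alpha(p-1)<p,\\ T^{3-2\alpha},&p=2.\end{cases}$$
A control $0\le u\le1$ with $\int_0^\infty(\|I\|^2+\eta\|u\|^2)\,dt<\infty$ exists if and only if $2\alpha(p-1)>p$.

*Proof.* Here $|K_r|=\pi r^2$. For the last assertion, recall that $u_\rho$ does not depend on $T$. ∎

**Remark 6.4.** On the square $(-\Lambda,\Lambda)^2$, with $\Lambda\ge1$ and $K=\{0\}$, the theorem reads
$$V_T\asymp\int_1^Tt^{-2\alpha}\min\{\ell(t),\Lambda\}^2\,dt.$$
So $2\alpha(p-1)>p$ is also the exact condition for the cost to be bounded independently of both the horizon and the size of the square. For the exponents $p=5,10,15$ used in [18], the critical orders are $\alpha=5/8$, $5/9$ and $15/28$.

## 7. The least number of infections and doses

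In this section $\Omega=\mathbb R^n$, $\alpha<1$ and $p>\max\{2,n\}$. We may assume $0\in K$, and constants may now depend on $K$. The total number of infections and doses is
$$N_T(u)=\iint_{Q_T}(\mu SI+uS)\in[0,\infty].$$
Put
$$\theta=1-\alpha+\alpha n/p\in(1-\alpha,1),\qquad v^T(x,t)=v(T^{\alpha/p}x,Tt).$$
If $\partial^\alpha v-\lambda\Delta_pv=f$ on $Q_T$, then $v^T$ solves the same equation on $Q_1$ with source $T^\alpha f^T$. The integral of this source is $T^{-\theta}\iint_{Q_T}f$. Since $p>n$, the function $v(\cdot,t)$ is continuous for almost every $t$.

**Lemma 7.1.** Let $\partial^\alpha v-\lambda\Delta_pv=f\ge0$, with $v(0)=0$ and $0\le v\le1$. Then
$$\lambda\iint_{Q_T}|\nabla v|^p\le\iint_{Q_T}f=\iint_{Q_T}g_{1-\alpha}(T-t)\,v,\tag{7.1}$$
$$\frac1T\int_0^T\operatorname*{osc}_{B_r}v(t)\,dt\le Cr^{1-n/p}\Big(\frac1{\lambda T}\iint_{Q_T}f\Big)^{1/p}.\tag{7.2}$$

*Proof.* Testing with $v$ and using Lemma 2.2 gives the inequality in (7.1). Morrey's inequality then gives (7.2).

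For the identity, test with $\chi_r=F(|x|/r)$, where $F$ is the cutoff from Lemma 5.1, and integrate in time. The diffusion term tends to zero as $r\to\infty$, because $\|\nabla\chi_r\|_{L^p}\le Cr^{n/p-1}$. The other two terms converge monotonically. ∎

The same cutoff argument, applied to the equation for $I$, gives
$$\kappa\iint_{Q_T}I\le N_T(u)+CT^{1-\alpha}.\tag{7.3}$$

Our reference solution describes constant vaccination in the unit ball, without infection:
$$\partial^\alpha U-\Delta_pU=f_U:=\mathbf 1_{B_1}(1-U),\qquad U(0)=0.$$
It exists and satisfies $0\le U\le1$, by the proof of Theorem 4.1. It depends only on $\alpha,p,n$.

**Lemma 7.2.** The functions $U^T|_{Q_1}$, $T\ge1$, are supported in a fixed ball. Moreover, $\int f_U(x,t)\,dx\le Ct^{\theta-1}$, and $U(t)\to1$ locally uniformly as $t\to\infty$.

*Proof.* With $q$ as in Lemma 5.2, the function $Z=(2-|x|^2/\sigma^2)_+^q$ satisfies $|\Delta_pZ|\le C\sigma^{-p}Z$. Take $\sigma=C_1T^{\alpha/p}$ with $C_1$ large. Then $w=E_\alpha(t^\alpha/T^\alpha)Z$ satisfies $\partial^\alpha w\ge\Delta_pw$ on $Q_T$, and $w\ge1$ on $B_1$. Hence $U\le w$, which proves the first claim. By (7.1), it follows that $\iint_{Q_T}f_U\le CT^\theta$.

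For $s>0$, the delayed function $U(\cdot,t-s)$ is a subsolution of the equation for $U$. Thus $U$ is nondecreasing in time and $f_U$ is nonincreasing. This gives the second claim for $t\ge1$; for $t<1$ it is trivial.

By that claim and (7.2), the average of $\sup_{B_r}(1-U)$ over $(0,T)$ tends to zero for each $r\ge1$. Monotonicity in time gives the third claim. ∎

For $\lambda>0$ and $0<h\le1$, set
$$\sigma_h=(\lambda h^{p-2})^{1/p},\qquad U_h(x,t)=hU(x/\sigma_h,t).$$
Then
$$\partial^\alpha U_h-\lambda\Delta_pU_h=hf_U(x/\sigma_h,t).\tag{7.4}$$
The next lemma shows that $U_h$ is asymptotically the smallest deficit that holds the level $h$ at the origin.

**Lemma 7.3.** Let $v_i$ satisfy the hypotheses of Lemma 7.1 on $Q_1$, with sources bounded in $L^1(Q_1)$. Suppose that $(h-v_i(0,\cdot))_+\to0$ in $L^1(0,1)$. Then, for any sequence $T_i\to\infty$,
$$(U_h^{T_i}-v_i)_+\to0\quad\text{in }L^2(Q_1).$$

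*Proof.* The source of $U_h^{T_i}$ is supported in $B_{r_i}$, where $r_i=\sigma_hT_i^{-\alpha/p}\to0$. By Lemma 7.2, its spatial integral is at most $Ct^{\theta-1}$.

Let $e_i(t)=\sup_{B_{r_i}}(h-v_i(\cdot,t))_+$. Then $0\le e_i\le1$, and $e_i\to0$ in $L^1(0,1)$ by (7.2). Test the difference of the two equations with $e^{-t}(U_h^{T_i}-v_i)_+$. Since the source of $v_i$ is nonnegative and $U_h\le h$, Lemma 2.2 gives
$$\|(U_h^{T_i}-v_i)_+\|^2_{L^2(Q_1)}\le C\int_0^1t^{\theta-1}e_i(t)\,dt\to0.\qquad∎$$

Apply this lemma with $\lambda=h=1$ and $v_i=U^{T_i'}$, for any second sequence $T_i'\to\infty$, and then exchange the two sequences. It follows that $U^T$ converges in $L^2(Q_1)$ as $T\to\infty$. The limit $U_*$ is self-similar: $U_*(a^{\alpha/p}x,at)=U_*(x,t)$ for $0<a\le1$.

By (7.1) and the uniform bounds on $U^T$ and its support,
$$c(\alpha,p,n):=\iint_{Q_1}g_{1-\alpha}(1-t)\,U_*=\lim_{T\to\infty}T^{-\theta}\iint_{Q_T}f_U<\infty.\tag{7.5}$$
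This constant is positive, since Lemma 7.2 and (7.2) give $\langle U_*\rangle_{B_r\times(0,1)}\ge1-Cr^{1-n/p}$.

From now on $\lambda=\lambda_1$. Define
$$D_*(x,t)=h_*U_*(x/\sigma_{h_*},t),\qquad N_*=c(\alpha,p,n)\,\lambda_1^{n/p}\,h_*^{1+n(p-2)/p}.$$

**Theorem 7.4.** Let $\Omega=\mathbb R^n$, $\alpha<1$, $p>\max\{2,n\}$ and $\mu>\kappa$, with data as in Section 3. Then
$$\lim_{T\to\infty}T^{-\theta}\inf_{u\in U_{ad}}N_T(u)=N_*.$$
Moreover:

1. For each $\epsilon>0$ there is a control, independent of $T$ and supported in a fixed ball, with $\limsup T^{-\theta}N_T\le N_*+\epsilon$. It confines $I$ to a fixed ball, and the number of infections is $O(T^{1-\alpha})=o(T^\theta)$.
2. If $T_i\to\infty$ and $T_i^{-\theta}N_{T_i}(u_i)\to N_*$, then the corresponding deficits satisfy $D_i^{T_i}\to D_*$ in $L^1(Q_1)$.

*Proof.* *Upper bound.* Fix $h\in(h_*,1)$ and put $\delta=\mu(h-h_*)/4\le\kappa/4$. Take $\rho$ from Lemma 5.2. By Lemma 7.2, there is $T_1>\tau$ such that $U_h\ge(h+h_*)/2$ on $K_\rho$ for $t\ge T_1$. Define
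$$u=\max\Big\{u_\rho\mathbf 1_{\{t<T_1\}},\ \frac{hf_U(x/\sigma_h,t)}{1-U_h}\Big\}.$$
This control is supported in a fixed ball. It is at most $1$, because $h(1-U)\le1-hU$.

By (7.4), $U_h$ is a subsolution of (3.2), so $D\ge U_h$. Hence $\mu S-\kappa\le-2\delta$ on $K_\rho$ for $t\ge T_1$. Lemma 5.1 gives the same inequality for $\tau<t<T_1$. By Lemma 5.2,
$$I\le C(1+t)^{-\alpha}\mathbf 1_{K_\rho},\qquad\iint_{Q_T}\mu SI\le CT^{1-\alpha},$$
with $C$ depending on $h$. For $t>T_1$ we have $uS\le hf_U(x/\sigma_h,t)$. Therefore, by (7.5),
$$\limsup_{T\to\infty}T^{-\theta}N_T(u)\le c(\alpha,p,n)\,h\sigma_h^n.$$
The right side tends to $N_*$ as $h\downarrow h_*$. This proves assertion 1.

*Lower bound.* It suffices to consider $T_i\to\infty$ and controls $u_i$ with $N_{T_i}(u_i)\le CT_i^\theta$. Put $v_i=D_i^{T_i}$. The sources of the $v_i$ are bounded in $L^1(Q_1)$.

We first show that $v_i(0,\cdot)$ is precompact in $L^1(0,1)$. Let $\chi$ be a smooth probability density supported in $B_r$. By the equation and (7.1), $\partial^\alpha(v_i,\chi)$ is bounded in $L^1(0,1)$. Convolution with $g_\alpha$ is compact on this space, so $(v_i,\chi)$ is precompact. By (7.2), its distance from $v_i(0,\cdot)$ is at most $Cr^{1-n/p}$, uniformly in $i$. As $r$ is arbitrary, the claim follows.

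Let $Y$ be any limit point of $v_i(0,\cdot)$. Fix $0<a<b<1$ and $\delta>0$, and apply Lemma 6.1 with $y=0$, $t_0=aT_i$ and $t_1=bT_i$. Since $\alpha<1$, Lemma 4.3 gives $I\ge c(1+t)^{-\alpha}$ on $B_{1/2}$. So hypotheses (a) and (b) hold for large $i$. Hypothesis (c) holds as well, because (7.3) gives
$$\iint\bar I^2\le\iint I=O(T_i^\theta)=o(T_i).$$
Using (7.2) to replace $\int D\psi^p$ by the value of $D$ at the origin, we obtain $\langle Y\rangle_{(a,b)}\ge h_*-\delta$. Since $a$, $b$ and $\delta$ are arbitrary, $Y\ge h_*$.

Consequently $(h_*-v_i(0,\cdot))_+\to0$ in $L^1(0,1)$. Lemma 7.3 and the convergence $U_{h_*}^{T_i}\to D_*$ now give $(D_*-v_i)_+\to0$ in $L^2(Q_1)$. These functions are uniformly bounded and supported in a fixed ball, so their integrals against $g_{1-\alpha}(1-t)$ tend to zero. Write
$$v_i=D_*+|v_i-D_*|-2(D_*-v_i)_+$$
and use (7.1). We get
$$T_i^{-\theta}N_{T_i}(u_i)=N_*+\iint_{Q_1}g_{1-\alpha}(1-t)\,|v_i-D_*|+o(1).$$
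This proves the lower bound. It also proves assertion 2, because $g_{1-\alpha}(1-t)\ge g_{1-\alpha}(1)>0$. ∎

**Remark 7.5.** The two objectives favour different campaigns. Suppose that $u$ and $I$ stay in a fixed ball. By the Cauchy–Schwarz inequality and Theorem 7.4, for large $T$,
$$\mathcal J_T(u)\ge cN_T(u)^2/T\ge cT^{2\theta-1}.$$
If $\theta>1/2$, this has strictly larger order than $V_T$. In that range, a fixed zone can be nearly optimal for the number of infections and doses, but not for the quadratic cost.

## 8. Conclusion

For the supercritical model (3.1) on boxes of dimension $n<2p$, the order of the optimal quadratic cost is given by the single integral (1.1). In the plane and for $p>2$, its growth depends on $\alpha$ and $p$ only through $\alpha(p-1)/p$, whose critical value is $1/2$. For every $p>2$, vaccination can confine the outbreak permanently at a cost of optimal order. Linear diffusion permits no such confinement.

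On $\mathbb R^n$, with $\alpha<1$ and $p>\max\{2,n\}$, the least number of infections and doses has an exact leading term. That term does not depend on the initial outbreak or on the mobility of the infected.

The model treated here has no births or deaths, and $V_T$ is determined only up to constant factors. We have not shown that exact minimizers of $\mathcal J_T$ confine the infection. This question, the existence of $\lim V_T/\Phi(T)$, and the effect of vital dynamics are left open.
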